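# PRUNING MULTIPLAYER GAME TREES: HOW MUCH EXPLORATION DOES A NASH EQUILIBRIUM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many terminal states of a general-sum game tree must be examined to find a Nash equilibrium. Consider deterministic games of depth $T$ with payoffs in $[0,1]$, in which $n\ge2$ players move in rotation and have $b\ge2$ actions per move. For fixed $b$, $n$ and $\epsilon\in(0,1)$, the randomized query complexity of a pure $\epsilon$-equilibrium is $\Theta(\lambda_{b,n}^T)$, where $\lambda_{b,n}$ is the positive root of
$$x^n=\tfrac{b-1}{2}\,(x^{n-1}+\dots+x)+b .$$
For $n=2$ this is the Saks–Wigderson constant of zero-sum games. It strictly *decreases* with the number of players, with limit $(b+1)/2$. In contrast, subgame-perfect play requires $\Omega(b^T)$ queries. A second algorithm finds exact equilibria for arbitrary real payoffs and any number of players, provided nobody moves twice in a row. Its branching factor is below $(b+1)/2+1+\ln b$, and below $b$, in deterministic games. It stays strictly below $bc$ when each action has at most $c$ random outcomes with known probabilities. Both algorithms prune with threats that only need to deter unilateral deviations.

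## 1 INTRODUCTION

We study finite-horizon turn games in which each of $n$ players maximizes its own expected payoff $J_i$. The goal is a policy profile $\pi$ with
$$J_i(\pi_i',\pi_{-i})\le J_i(\pi)+\epsilon\qquad\text{for every player } i \text{ and every policy } \pi_i', \tag{1}$$
found while leaving most of the game unexplored.

For two-player zero-sum games, Anonymous (under review) observes that (1) involves only states that one player can reach while the other's policy stays fixed. A Bellman equation restricted to those states therefore certifies a saddle point. In that paper's experiments, the explored fraction often shrinks as the game grows. The paper gives no bound on this fraction and asks which classes of games allow such savings.

We answer this question for game trees, with any number of players and no relation among their payoffs. Pruning has long been considered ineffective in this setting. Korf (1991) showed that the deep cutoffs of alpha-beta search fail for multiplayer backward induction. However, backward induction computes a subgame-perfect equilibrium, which satisfies the Bellman equation everywhere. Condition (1) needs only a restricted equation. We show that this difference restores deep cutoffs, and we determine how much they save.

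Our first contribution is an algorithm for deterministic games (Algorithm 1). It carries one threshold per player, and discards a subtree once the other players can hold some player to its threshold there. It always returns an exact pure equilibrium. Under rotating turns, with $b$, $n$ and the number of payoff values fixed, it makes $O(\lambda_{b,n}^T)$ expected queries (Theorem 2).

Our second contribution is a matching lower bound, which holds even for win/lose payoffs and algorithms that may err (Theorem 4). Both bounds extend to any sequence of movers and action counts that depends only on depth. In that generality, an explicit recursion gives the complexity of a pure $\epsilon$-equilibrium up to a factor $e^{o(T)}$, for payoffs in $[0,1]$ and $n/\epsilon=o(T)$.

Our third contribution covers arbitrary real payoffs, state-dependent turn orders and random transitions, assuming that nobody moves twice in a row. With at most $b$ actions per state and $c$ outcomes per action, Algorithm 2 finds an exact pure equilibrium in at most
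$$(1+c)\big(1-\tfrac1{20c}\big)^T(bc)^T$$
expected queries (Theorem 3). On full trees, the explored fraction thus decays exponentially with the horizon for every choice of payoffs.

### RELATED WORK

*Two-player zero-sum search.* Knuth & Moore (1975) analyzed alpha-beta search and its best case of about $b^{T/2}$ leaves. Following Snir (1985), Saks & Wigderson (1986) found the optimal randomized branching factor $(b-1+\sqrt{b^2+14b+1})/4$. Santha (1995) extended their lower bound to algorithms with bounded error. Our hard instances and our level-by-level reduction are $n$-player versions of theirs. Boige et al. (2025) analyze alpha-beta on related random trees generated from the root down.

*Multiplayer search.* Luckhardt & Irani (1986) introduced multiplayer backward induction under the name max$^n$. Under bounds on the payoffs and their sum, Korf (1991) obtained shallow cutoffs, which do not lower the branching factor in his average-case model. Speculative pruning (Sturtevant, 2003) reaches $b^{(n-1)/n}$ in the best case, in constant-sum games. That method and the one of Fridenfalk (2014) also use vectors of bounds, but cut according to their sum. Paranoid search (Sturtevant & Korf, 2000) treats all opponents as one coalition and computes a security value. Cohen-Solal (2026) compares current methods. We know of no earlier worst-case branching factor below $b$ for finding equilibria with three or more players.

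*Threats and certificates.* Supporting a play by punishing the first deviator is classical; see Thuijsman & Raghavan (1997). That construction starts from each player's security value. For two players it reduces the problem to zero-sum searches. For many players, we show that computing a security value is exponentially more expensive than finding an equilibrium. Zhang & Sandholm (2020) certify equilibria using optimistic bounds on unexplored states, and give a search algorithm for the two-player zero-sum case. Theorem 1 below combines these two known ideas. Our contribution is the cost of finding such a certificate.

*Random transitions.* Ballard (1983) and Lanctot et al. (2013) prune zero-sum trees with chance nodes using payoff bounds. Kearns et al. (2000) plan in general-sum games by sparse sampling, expanding every action at each sampled state.

## 2 GENERAL-SUM TURN GAMES

There are $n\ge2$ players. A state records the whole history, so the states form a finite tree with root $s_0$. At a nonterminal state $s$, the *mover* $j(s)$ chooses an action $a$, and the next state is drawn from $p(\cdot\mid s,a)$. States with positive probability are the *successors* of $(s,a)$. The game is *deterministic* if each action has one successor.

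Each terminal state $z$ has a payoff vector $u(z)\in\mathbb R^n$. The *height* of a state is the largest number of moves that can follow it, and $T$ is the height of $s_0$. A finite-horizon Markov turn game takes this form once it is unfolded and its rewards are summed along each history.

### 2.1 Equilibria and queries

A pure policy for player $i$ chooses an action at every state with mover $i$, and $J_i(\pi)$ is the expectation of $u_i$ under the profile $\pi$. A profile satisfying (1) is an *$\epsilon$-equilibrium*. It is an *exact* equilibrium if $\epsilon=0$.

An algorithm learns $u(z)$ by *querying* $z$, and its cost is the number of queries. The lower bounds allow it to know everything else in advance. Our algorithms visit only ancestors of queried states, so they can discover the tree as they go. *Query complexity* means the least worst-case expected cost among randomized algorithms that succeed with probability at least $2/3$ on every game in the class.

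### 2.2 Schedules

A deterministic game has *schedule* $(j_h,b_h)_{h=1}^T$ if all terminal states have depth $T$, and every state of height $h\ge1$ has mover $j_h$ and exactly $b_h\ge2$ actions. The schedule is *rotating* if $b_h=b$ for all $h$ and the $n$ players move in cyclic order.

For $r\in\{0,1,\dots,n\}$, set $C_0(r)=1$ and
$$C_h(r)=\begin{cases} b_h\,C_{h-1}(j_h), & r=j_h,\\[2pt] \frac{b_h-1}{2}\,C_{h-1}(j_h)+C_{h-1}(r), & r\ne j_h,\end{cases}\qquad\quad \Lambda:=\max_r C_T(r). \tag{2}$$
Informally, $C_h(i)$ is the cost of finding a threat against player $i$. The index $0$ stands for finding a play.

**Lemma 1** (Growth of $\Lambda$).

(a) For every schedule, $C_h(0)\le C_h(r)\le4C_h(0)$ for all $h$ and $r$.

(b) The equation $x^n=\frac{b-1}2(x^{n-1}+\dots+x)+b$ has a unique positive root $\lambda_{b,n}$. It lies strictly between $(b+1)/2$ and $b$, decreases strictly in $n$, and tends to $(b+1)/2$.

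(c) For a rotating schedule, $\frac12\lambda_{b,n}^T\le\Lambda\le2\lambda_{b,n}^T$. □

All proofs are in Appendix A.

## 3 RESTRICTED CERTIFICATES

Given the queries made so far, define the *threat values* of player $i$. At a terminal state, $V_i(z)=u_i(z)$ if $z$ has been queried and $V_i(z)=+\infty$ otherwise. Elsewhere,
$$Q_i(s,a)=\sum_{s'}p(s'\mid s,a)V_i(s'),\qquad V_i(s)=\begin{cases}\max_aQ_i(s,a),& j(s)=i,\\ \min_aQ_i(s,a),& j(s)\ne i,\end{cases} \tag{3}$$
where the sum runs over successors. Thus $V_i(s)$ is a level to which the other players are known to be able to hold player $i$. It depends only on queries below $s$, and further queries can only lower it.

A *plan* from a nonterminal state consists of an action and a plan from each successor of that action. The plan from a terminal state is empty. For a state $s$ reached by a plan, let $W(s)\in\mathbb R^n$ be the expected payoff of following the plan from $s$. The plan is *enforced* if all its terminal states have been queried and
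$$Q_{j(s)}(s,a)\le W_{j(s)}(s) \tag{4}$$
for every nonterminal state $s$ of the plan and every unplanned action $a$. An enforced plan remains enforced after further queries.

A plan from $s_0$ defines a *trigger profile*. On the plan, everyone follows it. Each state off the plan has a last ancestor on the plan, whose mover $i$ is called its *deviator*. At such a state, movers other than $i$ choose an action minimizing $Q_i$, and $i$ chooses any action.

**Theorem 1** (Restricted sufficient condition). *For an enforced plan:*

*(a) $V_i(s)\le W_i(s)$ for every player $i$ and every state $s$ of the plan.*

*(b) If the plan starts at $s_0$, its trigger profile is an exact pure equilibrium, whatever the unqueried payoffs are.* □

As with the restricted fixed point of Anonymous (under review), the certificate constrains only states reachable by a unilateral deviation. Once player $i$ has deviated, the other players' payoffs play no role in it.

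## 4 THREAT PRUNING

### 4.1 Deterministic games

Algorithm 1 takes thresholds $\theta\in[-\infty,\infty)^n$. It returns either $\mathrm{threat}(i)$, which certifies $V_i(s)\le\theta_i$, or $\mathrm{play}(z)$. The latter certifies that the path to $z$ is enforced and that every player receives more than its threshold there.

**Algorithm 1** PRUNE$(s,\theta)$

```
 1: if s is terminal then
 2:     query u(s)
 3:     if u_i(s) ≤ θ_i for some i then return threat(i) for the least such i
 4:     return play(s)
 5: j ← j(s);  best ← none
 6: for each successor s' of s, in uniformly random order, do
 7:     r ← PRUNE(s', θ)                          ▷ θ is passed by value
 8:     if r = threat(i) with i ≠ j then return r
 9:     if r = play(z) then best ← z;  θ_j ← u_j(z)
10: if best = none then return threat(j) else return play(best)
```

In a two-player zero-sum game, this is alpha-beta search with window $(\theta_1,-\theta_2)$. In general, line 8 is a deep cutoff that ignores whether the mover would like the outcome. The cutoff would be invalid for backward induction. It is valid here because the threat is needed only after player $i$ deviates.

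**Theorem 2** (Algorithm 1). *In every deterministic game, PRUNE$(s_0,(-\infty,\dots,-\infty))$ returns an enforced play, and hence an exact pure equilibrium. Let $K$ be the sum, over players $i$, of the number of distinct values of $u_i$.*

*(a) For any schedule, the expected number of queries is at most $\Lambda\sum_{l=0}^K\binom Tl8^l$.*

*(b) For a rotating schedule, it is at most $A^K\lambda_{b,n}^T$, where $A=2(b-1)/\big(\lambda_{b,n}-\frac{b+1}2\big)$.* □

The proof charges each call according to the type of result it returns. Until a threshold rises, random ordering produces the recursion (2). Along a chain of nested calls, thresholds rise at most $K$ times, which accounts for the extra factor.

A good move ordering, such as one supplied by a learned policy, can reduce the cost much further.

**Proposition 1** (Perfect ordering). *In a deterministic game, suppose line 6 always starts with the action of a fixed exact pure equilibrium $\pi$. Then Algorithm 1 queries exactly the terminal states reachable when at most one player deviates from $\pi$. For a rotating schedule with $n$ dividing $T$, there are $1+n(b^{T/n}-1)$ of them.* □

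### 4.2 Stochastic games and arbitrary payoffs

The bounds of Theorem 2 weaken when there are many payoff values. Algorithm 2 avoids this dependence. Its thresholds can interrupt a subordinate search but never change its course. Abandoning an action stops all calls nested under it.

**Algorithm 2** SOLVE$(s)$

```
 1: if s is terminal then query u(s) and return the empty plan
 2: j ← j(s);  y ← −∞
 3: for each action a at s, in uniformly random order, do
 4:     run SOLVE on the successors of (s,a), one after another, in a fixed order;
        abandon a as soon as a query makes Q_j(s,a) ≤ y
 5:     if a was not abandoned then a* ← a;  y ← Q_j(s,a)
 6: return the plan that takes a* and continues with the plans returned under a*
```

**Assumption 1** (Changing turns). Every state has at most $b$ actions and every action has at most $c$ successors, where $b\ge2$ and $c\ge1$. No nonterminal successor of a state has the same mover as that state. □

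Write $\beta=(b-1)/2$ and $H_b=\sum_{k=1}^b1/k$. Let $\rho_{b,c}$ be the larger root of
$$(bc-x)(x+\beta)=(b-H_b)\,\beta c. \tag{5}$$

**Theorem 3** (Algorithm 2). *Under Assumption 1, for any number of players and any real payoffs, SOLVE$(s_0)$ returns an enforced plan, and hence an exact pure equilibrium. It makes at most $(1+c)\rho_{b,c}^T$ expected queries. Moreover,*
$$\rho_{b,c}\le\Big(1-\frac1{20c}\Big)bc,\qquad \rho_{b,1}<\frac{b+1}2+H_b .$$
□

Two facts drive the proof. On average, at most $H_b$ actions at a state escape abandonment. Also, an action tried earlier is searched at least as far, so threats tend to appear in the first half of the random order.

The transition probabilities may also be learned by sampling.

**Corollary 1** (Unknown transitions). *Suppose Assumption 1 holds, payoffs lie in $[0,1]$, and transitions can only be sampled. For $\epsilon,\delta\in(0,1)$, a pure $\epsilon$-equilibrium can be found with probability at least $1-\delta$ using at most*
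$$(1+c)\,T\rho_{b,c}^T\,\big\lceil 2T^2\epsilon^{-2}\ln\!\big(2^{c+1}(bc)^T/\delta\big)\big\rceil$$
*transition samples in expectation.* □

## 5 OPTIMALITY

### 5.1 Lower bounds

**Theorem 4** (Lower bound). *Fix a schedule. Suppose that, on every game with this schedule and payoffs in $\{0,1\}$, an algorithm outputs a pure $\epsilon$-equilibrium with probability at least $2/3$, where $\epsilon<1$. Then it makes at least $\Lambda/20-1$ expected queries on some such game. The same bound holds for equilibria in randomized policies if $\epsilon\le1/(10n)$.* □

The next result shows why both the restricted condition and randomization are needed, and why computing security values is not a substitute.

**Proposition 2** (Harder tasks). *Consider rotating schedules with payoffs in $\{0,1\}$.*

*(a) An algorithm making at most $q$ queries finds the play of a subgame-perfect equilibrium with probability at most $(q+1)/b^T$ on some game.*

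*(b) A deterministic algorithm for an exact pure equilibrium makes at least $b^T-1$ queries on some game.*

*(c) Computing the security value $\max_{\pi_1}\min_{\pi_{-1}}J_1$ has query complexity at least $b^{T-\lceil T/n\rceil}/12$.* □

### 5.2 The resulting rates

**Corollary 2** (Query complexity of equilibria in deterministic games).

*(a) Fix $b,n\ge2$ and $\epsilon\in(0,1)$. For rotating schedules and payoffs in $[0,1]$, a pure $\epsilon$-equilibrium has query complexity $\Theta(\lambda_{b,n}^T)$. The same holds for an exact pure equilibrium when each player has at most $m$ payoff values, for fixed $m\ge2$.*

*(b) For arbitrary schedules, payoffs in $[0,1]$, $\epsilon\in(0,1)$ and $n/\epsilon=o(T)$, a pure $\epsilon$-equilibrium has query complexity between $\Lambda/20-1$ and $\Lambda e^{o(T)}$.*

*(c) For rotating schedules and arbitrary real payoffs, an exact pure equilibrium has query complexity between $\lambda_{b,n}^T/40-1$ and $2\rho_{b,1}^T$. Its branching factor is therefore $b/2+O(\log b)$, uniformly in $n$.* □

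| $b$ | $\lambda_{b,2}$ | $\lambda_{b,3}$ | $\lambda_{b,4}$ | $\lim_n\lambda_{b,n}$ | $\rho_{b,1}$ |
|---|---|---|---|---|---|
| 2 | 1.686 | 1.597 | 1.557 | 1.5 | 1.896 |
| 3 | 2.303 | 2.130 | 2.062 | 2 | 2.683 |
| 10 | 6.131 | 5.618 | 5.522 | 5.5 | 7.304 |

Table 1: Branching factors. Backward induction has branching factor $b$.

## 6 CONCLUSIONS AND OUTLOOK

Partial exploration does not depend on a zero-sum structure. It follows from the fact that an equilibrium needs to withstand only one deviator at a time. For deterministic trees with a fixed number of payoff values, the savings are determined by the schedule through (2). Under rotating turns, they increase with the number of players.

Three limitations remain. First, we do not determine the exact branching factor for unrestricted real payoffs, and we have no matching lower bound with random transitions. Second, our bounds count histories. When many histories lead to the same position, dynamic programming over positions may be cheaper. Third, trigger profiles depend on the history and may use threats that are not credible. Proposition 2(a) shows that full credibility costs a constant fraction of the tree in the worst case.

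## REFERENCES

Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under review.

B. W. Ballard. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 21(3):327–350, 1983.

R. Boige, A. Boumaza, and B. Scherrer. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. arXiv:2506.21996, 2025.

Q. Cohen-Solal. Study and improvement of search algorithms in multi-player perfect-information games. arXiv:2604.17378, 2026.

M. Fridenfalk. N-person minimax and alpha-beta pruning. In *NICOGRAPH International*, 2014.

M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. In *UAI*, 2000.

D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6(4):293–326, 1975.

R. E. Korf. Multi-player alpha-beta pruning. *Artificial Intelligence*, 48(1):99–111, 1991.

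M. Lanctot, A. Saffidine, J. Veness, C. Archibald, and M. H. M. Winands. Monte Carlo \*-minimax search. In *IJCAI*, 2013.

C. Luckhardt and K. Irani. An algorithmic solution of N-person games. In *AAAI*, 1986.

M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*, 1986.

M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 6(1):75–87, 1995.

M. Snir. Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 38:69–82, 1985.

N. Sturtevant. Last-branch and speculative pruning algorithms for max$^n$. In *IJCAI*, 2003.

N. Sturtevant and R. E. Korf. On pruning techniques for multi-player games. In *AAAI*, 2000.

F. Thuijsman and T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory*, 26:403–408, 1997.

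B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. In *NeurIPS*, 2020. arXiv:2006.16387.

## A TECHNICAL APPENDIX

When one level of a schedule is under discussion, $j$ and $b$ denote its mover and action count, and $\beta=(b-1)/2$.

### A.1 Proof of Lemma 1

(a) We use induction on $h$. For $r\ne j$, both inequalities are preserved by adding $\beta C_{h-1}(j)$. For $r=j$, we have $\beta+1\le b\le4\beta$, so
$$C_h(0)\le(\beta+1)C_{h-1}(j)\le C_h(j)\le4\beta C_{h-1}(j)\le4C_h(0).$$

(b) The equation is $\phi_n(x)=1$, where
$$\phi_n(x)=\beta\sum_{k=1}^{n-1}x^{-k}+bx^{-n}.$$
This function decreases strictly from $\infty$ to $0$, so the positive root $\lambda$ is unique. Since
$$\phi_n(\beta+1)=1+\beta(\beta+1)^{-n}>1,\qquad \phi_n(b)=\tfrac12\big(1+b^{1-n}\big)<1,$$
we have $\beta+1<\lambda<b$.

For $x>\beta+1$, the inequality $(\beta+1)^2\ge b$ gives
$$\phi_{n+1}(x)-\phi_n(x)=x^{-n}(b/x-\beta-1)<0 .$$
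Hence the root decreases strictly in $n$. Multiplying $\phi_n(\lambda)=1$ by $\lambda-1$ gives
$$\lambda-(\beta+1)=\lambda^{-n}\big((\beta+1)\lambda-b\big)\le b^2(2/3)^n,$$
which proves the limit.

(c) Define
$$a_0=b/\lambda,\qquad a_k=(\beta+a_{k-1})/\lambda\quad(1\le k\le n-1).$$
Then $a_{n-1}=\phi_n(\lambda)=1$. The $a_k$ are iterates of an increasing map, so they are monotone in $k$. Since $1<a_0<2$, all of them lie in $[1,2)$.

Extend $j_h$ periodically to all integers. Set $w_h(i)=a_k$, where $k\in\{0,\dots,n-1\}$ satisfies $j_{h-k}=i$. Then $w_{h-1}(j_h)=1$, and
$$\lambda w_h(j_h)=b\,w_{h-1}(j_h),\qquad \lambda w_h(i)=\beta\,w_{h-1}(j_h)+w_{h-1}(i)\quad(i\ne j_h). \tag{6}$$
Thus $\lambda^hw_h$ satisfies (2) on the indices $1,\dots,n$. The recursion is linear with nonnegative coefficients, and $w_0/2\le C_0\le w_0$. Therefore $\lambda^T/2\le C_T(i)\le2\lambda^T$ for every player $i$. By (a), the index $0$ does not affect the maximum. ■

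### A.2 Proof of Theorem 1

(a) We use induction from the terminal states of the plan, where equality holds. At a nonterminal state with planned action $a^*$, the induction hypothesis gives $Q_i(s,a^*)\le W_i(s)$. If $i$ is not the mover, the minimum in (3) is at most this value. If $i$ is the mover, (4) bounds all the other actions.

(b) Fix $i$, and let $B(s)$ be the best expected payoff that $i$ can obtain from $s$ against the others' trigger policies.

Consider a state off the plan with deviator $i$. All its descendants have the same deviator, and the other players minimize $Q_i$ there. Induction on height gives $B\le V_i$ at these states, starting from $u_i\le V_i$.

On the plan, we prove $B(s)\le W_i(s)$, again by induction. The planned action yields at most $W_i(s)$. Another action $a$ is available to $i$ only if $i$ is the mover. It leads to states with deviator $i$, so it yields at most $Q_i(s,a)\le W_i(s)$. Hence $B(s_0)\le W_i(s_0)$, which is the payoff of player $i$ under the trigger profile. ■

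### A.3 Proofs of Theorem 2 and Proposition 1

*Correctness.* We prove the following by induction on height, where $\theta$ is the vector at entry to the call:

- If the call returns $\mathrm{threat}(i)$, then $V_i(s)\le\theta_i$.
- If it returns $\mathrm{play}(z)$, then $u_i(z)>\theta_i$ for all $i$, and the path from $s$ to $z$ is enforced.

Both statements hold at terminal states. At a nonterminal state, only $\theta_j$ changes, and each change increases it.

If line 8 returns $\mathrm{threat}(i)$, some successor has $V_i\le\theta_i$, and $V_i(s)$ is a minimum. If line 10 returns $\mathrm{threat}(j)$, then $\theta_j$ never changed and every successor has $V_j\le\theta_j$.

Suppose the call returns $\mathrm{play}(z)$. Then $u(z)$ exceeds the entry thresholds, and $u_j(z)$ is the final value of $\theta_j$. Each other successor returned either $\mathrm{threat}(j)$ at a level at most $u_j(z)$, or $\mathrm{play}(z')$ with $u_j(z')<u_j(z)$. In both cases that successor has $V_j\le u_j(z)$; the second case uses Theorem 1(a). This is (4) at $s$, and the rest of the path is enforced by induction.

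A threat at level $-\infty$ is impossible, so the root call returns a play.

*Cost of one level.* For a call, let $N$ be its number of queries. Let $R$ be its *type*, which is $i$ for $\mathrm{threat}(i)$ and $0$ for a play.

At a nonterminal state, the *first phase* consists of the recursive calls up to and including the first whose type is not $j$. If there is no such call, it consists of all $b$ calls. Let $R^1$ be the type of the last call in this phase. Then $R=R^1$ unless $R^1=0$, and further calls occur only when $R^1=0$.

**Lemma 2.** *Let $f:\{0,\dots,n\}\to[0,\infty)$ and $M\ge0$. Suppose a call with the entry thresholds satisfies $\mathbb EN\le\mathbb Ef(R)$ at every successor of $s$. Suppose also that each call after the first phase has conditional expected cost at most $M$. Then the call at $s$ satisfies $\mathbb EN\le\mathbb Ef'(R^1)$, where*
$$f'(j)=bf(j),\qquad f'(i)=\beta f(j)+f(i)\quad(i\notin\{0,j\}),\qquad f'(0)=\beta f(j)+f(0)+(b-1)M .$$

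*Proof.* For each successor $v$, sample in advance a run with the entry thresholds, with cost $N_v$ and type $R_v$. These runs and the order are mutually independent.

Let $I_v$ indicate that $v$ is called in the first phase. It depends only on the order and the other runs, so it is independent of $(N_v,R_v)$. Hence
$$\mathbb E\sum_vI_vN_v\le\sum_v\mathbb EI_v\;\mathbb Ef(R_v)=\mathbb E\sum_vI_vf(R_v).$$

Now condition on all the types $R_v$. If they all equal $j$, the last sum is $bf(j)$ and $R^1=j$. Otherwise, let $q\ge1$ of them differ from $j$. The expected number of successors preceding all $q$ of these is $(b-q)/(q+1)\le\beta$. The conditional expectation of the sum is therefore at most that of $\beta f(j)+f(R^1)$.

Finally, when $R^1=0$, at most $b-1$ further calls are made. ■

Let $k(\theta)$ count the pairs $(i,y)$ such that $y$ is a value of $u_i$ and $y>\theta_i$. At the root, $k(\theta)=K$. Every call after the first phase has a strictly smaller count than its parent had at entry. If the count is zero, no play can be returned, so there are no such calls.

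*Proof of (a).* Let $G(h,k)=\sum_{l=0}^k\binom hl8^l$, with $G(h,-1)=0$. Pascal's identity gives
$$G(h,k)=G(h-1,k)+8G(h-1,k-1).$$
We show that a call at height $h$ with $k(\theta)\le k$ satisfies
$$\mathbb EN\le G(h,k)\,\mathbb EC_h(R). \tag{7}$$
This holds at height $0$. For the inductive step, Lemma 1(a) allows us to apply Lemma 2 with
$$f=G(h-1,k)\,C_{h-1},\qquad M=4G(h-1,k-1)\,C_{h-1}(0).$$
For every player $i$, we get $f'(i)=G(h-1,k)C_h(i)\le G(h,k)C_h(i)$. Since $\beta C_{h-1}(0)\le C_h(0)$, we also get
$$f'(0)=G(h-1,k)C_h(0)+8\beta C_{h-1}(0)\,G(h-1,k-1)\le G(h,k)C_h(0).$$
As $C_h(0)$ is the smallest entry of $C_h$, it follows that $f'(R^1)\le G(h,k)C_h(R)$ in every case. This proves (7), and (a) follows at the root.

*Proof of (b).* Use $w_h$ from Appendix A.1, and set $w_h(0)=1$. All entries lie in $[1,2)$, and $A>1$. We show that a call at height $h$ with $k(\theta)\le k$ satisfies
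$$\mathbb EN\le A^k\lambda^h\,\mathbb Ew_h(R).$$
This holds at height $0$. Apply Lemma 2 with $f=A^k\lambda^{h-1}w_{h-1}$ and $M=2A^{k-1}\lambda^{h-1}$. By (6), $f'(i)=A^k\lambda^hw_h(i)$ for every player $i$. By the definition of $A$,
$$f'(0)=A^k\lambda^{h-1}\Big(\beta+1+\frac{2(b-1)}A\Big)=A^k\lambda^h .$$
Again $w_h(0)$ is the smallest entry, so the induction closes. At the root $R=0$, which proves (b). ■

*Proof of Proposition 1.* Let $z$ be the terminal state reached by $\pi$. It is queried first, and each state on its path is entered with all thresholds equal to $-\infty$.

Work upward along this path. At a state with mover $j$, the first successor returns $\mathrm{play}(z)$. The next is called with $\theta_j=u_j(z)$ and all other thresholds equal to $-\infty$. Since $\pi$ is an equilibrium, every terminal state that $j$ can reach from there against $\pi_{-j}$ has $u_j\le u_j(z)$.

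By induction on height, each call made in this subtree returns $\mathrm{threat}(j)$. It examines all successors when $j$ moves, and only the successor prescribed by $\pi$ otherwise. The thresholds do not change, so the same applies to every remaining successor. The state then returns $\mathrm{play}(z)$.

This identifies the queried set. Under the stated rotation, each player can reach $b^{T/n}$ terminal states, and these sets intersect only in $z$. ■

### A.4 Proofs of Theorem 3 and Corollary 1

*Correctness.* We use induction on height. The first action is never abandoned, because $Q_j>-\infty$. On return, every action $a\ne a^*$ has $Q_j(s,a)\le y=Q_j(s,a^*)$. The plans under $a^*$ are enforced, so Theorem 1(a) gives $Q_j(s,a^*)\le W_j(s)$. Thus (4) holds at $s$.

*The constants.* Let $g(x)$ be the left side of (5) minus its right side. It is a concave quadratic, and
$$g(bc)<0,\qquad g\big((\beta+1)c\big)\ge\beta cH_b>0 .$$
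Hence $\rho:=\rho_{b,c}$ lies in $((\beta+1)c,\,bc)$.

Using $H_b\le3b/4$ and $\beta\ge b/4$, equation (5) gives
$$1-\frac\rho{bc}=\frac{b-H_b}b\cdot\frac\beta{\rho+\beta}\ge\frac14\cdot\frac1{4c+1}\ge\frac1{20c}.$$
For $c=1$, it reads $\rho=\beta+1+\beta H_b/\rho$, so $\rho<\beta+1+H_b$.

Define
$$d=\frac{\beta c}{\rho+\beta-\beta c}\in(0,c),\qquad F_h=\rho^h,\qquad D_h=d\rho^h,\qquad \tilde F_h=cF_h+(c-1)D_h .$$
The definition of $d$ and equation (5) give, respectively,
$$D_h=\beta\tilde F_{h-1},\qquad F_h+D_h=b\tilde F_{h-1}+H_bD_{h-1}. \tag{8}$$
Subtracting yields $F_h=(\beta+1)\tilde F_{h-1}+H_bD_{h-1}$.

*The induction hypothesis.* Consider a run of SOLVE$(s)$ that no ancestor interrupts, and let $N$ be its number of queries. For a player $i$ and a level $t\in[-\infty,\infty)$, let $\sigma$ be the number of queries after which $V_i(s)\le t$ first holds. Set $\sigma=\infty$ if this never happens.

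We prove that every state of height at most $h$ satisfies
$$\mathbb EN\le F_h+D_h, \tag{9}$$
$$\mathbb E\min(\sigma,N)\le F_h+D_h\,\mathbb P(\sigma=\infty)\qquad\text{if } s \text{ is terminal or } i\ne j(s). \tag{10}$$
Both hold at terminal states, because $F_h\ge1$. Let $s$ be nonterminal, with mover $j$ and $b'\le b$ actions.

*Step 1: one action.* For each action $a$, sample independently the full sequence $\omega_a$ of queries that line 4 would make if $a$ were never abandoned. The actual search under $a$ is a prefix of $\omega_a$.

Let $y_a$ be the value of $Q_j(s,a)$ at the end of $\omega_a$. Let $X_a(y)$ be the length of the prefix executed with threshold $y$. This length is nonincreasing in $y$, and $a$ escapes abandonment exactly when $y_a>y$. We claim that
$$\mathbb EX_a(y)\le\tilde F_{h-1}+D_{h-1}\,\mathbb P(y_a>y). \tag{11}$$

By (9), all successors but the last have total expected cost at most $(c-1)(F_{h-1}+D_{h-1})$. During their runs, $Q_j(s,a)=+\infty$. Condition on these runs. They leave finite values of $V_j$, by Theorem 1(a). The condition $Q_j(s,a)\le y$ then becomes $V_j(s')\le t'$, where $s'$ is the last successor and $t'$ is fixed.

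By Assumption 1, $s'$ is terminal or has a mover other than $j$. We may therefore apply (10) at $s'$ to player $j$. The event that level $t'$ is never reached is exactly $\{y_a>y\}$. This proves (11).

*Step 2: few actions escape abandonment.* Let $a_1,\dots,a_{b'}$ be the random order. The threshold faced by $a_k$ is
$$Y_k=\max_{l<k}y_{a_l},\qquad Y_1=-\infty .$$
Conditioning on all the $\omega_a$ shows that $\mathbb P(y_{a_k}>Y_k)\le1/k$.

Given the order, $Y_k$ is independent of $\omega_{a_k}$. Summing (11) over $k$ gives
$$\mathbb EN\le b\tilde F_{h-1}+H_bD_{h-1},$$
which is (9) by (8).

*Step 3: threats appear early.* Fix $i\ne j$ and $t$. Say that $a$ *succeeds at $y$* if $Q_i(s,a)\le t$ after the first $X_a(y)$ queries of $\omega_a$. Success at $y$ implies success at every smaller threshold, since the prefix is then at least as long.

Let $\kappa$ be the first $k$ for which $a_k$ succeeds at $Y_k$, or $\infty$ if there is none. Since $V_i(s)=\min_aQ_i(s,a)$, we have $\sigma=\infty$ exactly when $\kappa=\infty$. Moreover,
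$$\min(\sigma,N)\le\sum_{k=1}^{b'}\mathbf 1\{\kappa\ge k\}\,X_{a_k}(Y_k).$$
The event $\{\kappa\ge k\}$ depends only on the order and the earlier runs. By (11) and Step 2,
$$\mathbb E\min(\sigma,N)\le\tilde F_{h-1}\,\mathbb E\min(\kappa,b')+H_bD_{h-1}. \tag{12}$$

Now condition on all the $\omega_a$. In an order with $\kappa=k+1\le b'$, exchange positions $k$ and $k+1$. The first $k-1$ actions are unaffected. The action moved forward faces a threshold no larger than before, so it still succeeds. The new order therefore has $\kappa=k$.

This map is injective, so $\mathbb P(\kappa=k)$ is nonincreasing on $\{1,\dots,b'\}$. It follows that
$$\mathbb E\min(\kappa,b')\le\frac{b'+1}2\,\mathbb P(\kappa<\infty)+b'\,\mathbb P(\kappa=\infty)\le\beta+1+\beta\,\mathbb P(\kappa=\infty).$$
Substituting into (12) and using (8) proves (10).

At the root, (9) gives $\mathbb EN\le(1+d)\rho^T\le(1+c)\rho^T$. ■

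*Proof of Corollary 1.* Let $L$ be the ceiling in the statement. When Algorithm 2 first tries $(s,a)$, draw $L$ transitions and use their empirical distribution in place of $p(\cdot\mid s,a)$.

For the analysis, draw these samples in advance at all state–action pairs, of which there are at most $2(bc)^T$. The resulting empirical game satisfies Assumption 1. Every pair that is tried lies above a queried terminal state, so at most $TN$ pairs are actually sampled. Theorem 3 gives the sample bound.

Apply Hoeffding's inequality to each subset of the successors of a pair. Its total variation error exceeds $\epsilon/(2T)$ with probability at most $2^c\exp(-L\epsilon^2/(2T^2))$. With probability at least $1-\delta$, no pair has an error this large.

On that event, a step-by-step coupling shows that each player's payoff under any profile differs by at most $\epsilon/2$ between the two games. Extend the empirical equilibrium arbitrarily to states outside the empirical tree. It is then an $\epsilon$-equilibrium of the true game. ■

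### A.5 Proofs of Theorem 4, Proposition 2 and Corollary 2

*The hard games.* Give the root a label drawn uniformly from $\{1,2\}$. Independently at each nonterminal state, choose a uniformly random *special* successor. It inherits the state's label, and all other successors are labelled with the state's mover. At a terminal state, the player named by the label receives $0$ and everyone else receives $1$.

Every player $i$ other than the root label can guarantee payoff $1$. Indeed, consider a state whose label is not $i$. If someone else moves, no successor is labelled $i$. If $i$ moves, it can choose the special successor.

**Lemma 3.** *An algorithm that guesses the root label with probability at least $\frac12+\gamma$ makes at least $\gamma\Lambda/2$ expected queries under this distribution.*

*Proof.* An *$h$-algorithm* queries labels of states of height $h$, each at most once, and pays $C_h(r)$ for an answer $r$. The given algorithm is a $0$-algorithm.

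From an $(h-1)$-algorithm $\mathcal A$, construct an $h$-algorithm $\mathcal A'$ as follows. It chooses the special successor of every state of height $h$ itself, and simulates $\mathcal A$. It answers a query to a nonspecial successor with $j=j_h$. It answers a query to a special successor by querying the parent. The simulated input has the correct distribution, so the success probability is unchanged.

We compare the costs at one state $v$ of height $h$. Condition on the coins of $\mathcal A$, all labels at height $h$, and the special successors of all other states of height $h$. Consider the run of $\mathcal A$ in which every successor of $v$ answers $j$. Suppose it queries $k\le b$ of these successors.

The actual run agrees with this one until the special successor is queried. That successor occupies each of the $k$ positions with probability $1/b$. Thus $\mathcal A'$ queries $v$ with probability $k/b$.

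If $v$ has label $j$, then $\mathcal A$ pays $kC_{h-1}(j)=(k/b)C_h(j)$ at its successors.

If $v$ has label $r\ne j$, count only the queries of $\mathcal A$ up to and including the special successor. Its expected payment is at least
$$\frac kbC_{h-1}(r)+\Big[\sum_{l=1}^k\frac{l-1}b+\Big(1-\frac kb\Big)k\Big]C_{h-1}(j)=\frac kb\Big[C_{h-1}(r)+\Big(b-\frac{k+1}2\Big)C_{h-1}(j)\Big].$$
Since $k\le b$, this is at least $(k/b)C_h(r)$.

In both cases, $\mathcal A'$ pays no more in expectation. Sum over $v$, and repeat the construction up to height $T$.

The resulting algorithm can query only the root. It does so with some probability $q$ that does not depend on the label. Its success probability is at most $q+(1-q)/2$, so $q\ge2\gamma$. By Lemma 1(a), the query costs at least $\Lambda/4$. ■

*Proof of Theorem 4.* Run the equilibrium algorithm on a hard game. Follow the returned profile to a terminal state, query it, and guess its label.

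In an $\epsilon$-equilibrium, each player other than the root label receives at least $1-\epsilon$. If the profile is pure and $\epsilon<1$, the guess is correct. For randomized policies with $\epsilon\le1/(10n)$, it is correct with probability at least $1-(n-1)\epsilon\ge0.9$.

The overall success probability is therefore at least $0.6$, at the price of one extra query. Apply Lemma 3 with $\gamma=0.1$. ■

*Proof of Proposition 2.* (a) Give all players payoff $1$ at one uniformly random terminal state, and $0$ elsewhere. Every subgame-perfect equilibrium reaches that state. Fix the algorithm's coins, and consider its run on all-zero answers. It can succeed only if the planted state is among the at most $q$ states queried or is the state it outputs.

(b) When a terminal state is queried, find its lowest ancestor that still has an unqueried terminal descendant. Answer with the label of that ancestor's mover.

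Complete the query order arbitrarily. At each state, declare special the successor whose subtree is finished last. All answers before the final terminal state is queried are then consistent with both root labels. An exact pure equilibrium and one further query determine the root label. The algorithm must therefore make at least $b^T-1$ queries.

(c) Merge players $2,\dots,n$ into one player, and use the hard games for the resulting two-player schedule. Player 1's security value is $0$ when the root label is $1$, and $1$ otherwise.

In (2), the entry of the merged player never decreases, and it is multiplied by $b$ whenever that player moves. Hence the merged schedule has $\Lambda\ge b^{T-\lceil T/n\rceil}$. Apply Lemma 3 with $\gamma=1/6$. ■

*Proof of Corollary 2.* All the lower bounds follow from Theorem 4 and Lemma 1(c).

For payoffs in $[0,1]$, replace each $u_i$ by $\epsilon\lfloor u_i/\epsilon\rfloor$ when it is queried. An exact equilibrium of the rounded game is an $\epsilon$-equilibrium of the original, and the rounded game has $K\le n(1+1/\epsilon)$. With at most $m$ values per player, no rounding is needed and $K\le nm$. Theorem 2(b) now gives (a).

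For $1\le K\le T$, we have $\sum_{l\le K}\binom Tl8^l\le(8eT/K)^K$. This is $e^{o(T)}$ when $K=o(T)$, so Theorem 2(a) gives (b).

Finally, rotating schedules satisfy Assumption 1 with $c=1$, so Theorem 3 gives (c). ■
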